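\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{prop}[thrm]{Proposition}
\newtheorem{lemm}[thrm]{Lemma}
\newtheorem{corr}[thrm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thrm]{Definition}
\newtheorem{xmpl}[thrm]{Example}
\newtheorem{rmrk}[thrm]{Remark}

\newcommand{\deffont}[1]{\textbf{#1}}
\newcommand{\A}{\mathbb A}
\newcommand{\act}{\cdot}
\newcommand{\tf}[1]{\mathsf{#1}}
\newcommand{\T}{\mathsf T}
\newcommand{\R}{\mathsf R}
\newcommand{\AC}{\mathsf{AC}}
\newcommand{\Com}{\mathsf C}
\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathcal K}
\newcommand{\Tm}{\mathit{Tm}}
\newcommand{\supp}{\mathit{supp}}
\newcommand{\val}{\mathit{val}}
\newcommand{\Tr}{\mathit{Tr}}
\newcommand{\Cg}{\mathit{Cg}}

\title{Disjoint unions of closed nominal theories\\ and the modularity of nominal algebra equality}
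\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine whether three basic modularity theorems of first-order equational reasoning hold for closed nominal theories over binding signatures. Those of Toyama (confluence) and Pigozzi (decidability) fail: there is a finite convergent closed system whose disjoint union with one commutative symbol is undecidable and is not confluent. One associative-commutative symbol is a complete test: the consistent closed theories that stay decidable, or confluent, when it is added are closed under disjoint union. The Nelson--Oppen theorem for uniform word problems holds for all closed theories. Its base case, equality modulo finitely many equations without unknowns, is polynomial-time Turing equivalent to coset intersection. It is therefore at least as hard as graph isomorphism, and solvable in quasipolynomial time.
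\end{abstract}

\section{Introduction}

A specification of a language with binders is seldom written in one piece. There are rules for the binders, and there are data types with equations of their own. We would like to analyse each part separately and then combine the results.

Nominal algebra~\cite{GM09} and nominal rewriting~\cite{FG07} express such specifications in a syntax close to that of first-order terms. Fern\'andez and Gabbay~\cite{FG10} relate the two for \emph{closed} rules, which are those that do not depend on the names of their atoms. They conclude that a theory presented by a finite convergent closed system is decidable. This deals with one theory at a time. Here we ask what happens when theories are put together.

For first-order theories over disjoint signatures there are three classical answers. Confluence is preserved by union (Toyama~\cite{Toy87}). So is decidability of equality (Pigozzi~\cite{Pig74}; see also~\cite{BT02}). So is decidability of equality under ground hypotheses (Nelson and Oppen~\cite{NO79}), and when there are no axioms this last problem is solved in polynomial time by congruence closure~\cite{Koz77,NO80}.

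In higher-order rewriting most of the usual properties are not modular~\cite{AOS10}. Klop's counterexample for confluence~\cite{Klo80} uses the fact that $\beta$-reduction substitutes beneath the symbols of the other system. Nominal rules have no built-in substitution for atoms, so one might expect closed rules to behave as in the first-order case. They do not. Consider the closed rules
\[
\begin{array}{r@{\ }c@{\ }l@{\qquad}r@{\ }c@{\ }l}
\tf f([a][b]X,\ [a][b]X)&\to&\tf p([a][b]X) & a\#X\vdash \tf p([a][b]X)&\to&\bot\\
\tf f([a][b]X,\ [b][a]X)&\to&\tf q([a][b]X) & a\#X\vdash \tf q([a][b]X)&\to&\bot .
\end{array}
\]
The rules for $\tf f$ overlap only when $X$ is unchanged by swapping $a$ and $b$. A term with this property has neither atom free, so the system is convergent. Now add a new symbol $+$ with the rule $X+Y\to Y+X$. The term $\tf f([a][b](a+b),[b][a](a+b))$ rewrites to both $\tf p([a][b](a+b))$ and $\tf q([a][b](a+b))$, and these have no common reduct.

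The two systems share no term-former, yet one can observe that the other has an element with a \emph{symmetry}. We show that this can destroy decidability too, and that modularity returns once symmetries are accounted for. Throughout, signatures are \emph{binding signatures}: each argument of a term-former binds a fixed number of atoms, and abstraction occurs nowhere else. We write $\oplus$ for disjoint union.

The main results are as follows.
\begin{itemize}
\item There is a finite convergent closed system whose union with one commutative symbol is undecidable and not confluent (Corollary~\ref{corr.C}). There is also a finite, confluent and decidable closed system that loses both properties when a unary symbol \emph{with no axioms} is added (Theorem~\ref{thrm.free}).

\item Let $\AC$ be the theory of one associative-commutative symbol. For consistent closed theories, $\T_1\oplus\T_2\oplus\AC$ is decidable if and only if $\T_1\oplus\AC$ and $\T_2\oplus\AC$ are. The same holds for confluence of closed rewrite systems. This identifies the largest class containing $\AC$ on which each property is modular (Theorem~\ref{thrm.main}).

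\item A consistent decidable closed theory can be added to every finite convergent closed system without loss of decidability if and only if it is \emph{rigid}, that is, it creates no symmetries. The same holds for confluence (Theorem~\ref{thrm.rigid}).

\item Decidability under ground hypotheses is modular for all closed theories (Theorem~\ref{thrm.NO}). With no axioms, the problem is polynomial-time Turing equivalent to coset intersection (Theorem~\ref{thrm.ground}). So finite theories without unknowns, closed or not, are uniformly decidable in quasipolynomial time. For comparison, equivariant matching with unknowns is NP-complete~\cite{Che04}.
\end{itemize}

Several ingredients come from earlier work. It is well known that $(a\ b)\act X=X$ gains solutions modulo commutativity, both for higher-order patterns~\cite{BC97} and for nominal terms~\cite{ACFN17}. This led to fixed-point constraints~\cite{AFN20} and their semantics in strong nominal sets~\cite{CFN24}. Our description of the free model of a union is the formula for coproducts of monads of Ghani and Uustalu~\cite{GU04} and Ad\'amek et al.~\cite{AMBL12}. On nominal sets it can fail, and we show that closedness makes it valid. The confluence proof follows the first-order method of replacing alien subterms by their equivalence classes~\cite{JT08}; see also~\cite{LG97}. Slotted e-graphs~\cite{Sch25} perform congruence closure with a group of symmetries for each class. Chains of subgroups are used to bound equivalence tests for automata with names in~\cite{MRT18,Fuj26}. We know of no earlier form of the results listed above.

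Section~\ref{sec.syntax} fixes the syntax and its models. Section~\ref{sec.free} describes the free models of a disjoint union. Section~\ref{sec.mod} proves the positive results on decidability and confluence, and Section~\ref{sec.fail} the negative ones. Section~\ref{sec.ground} treats ground hypotheses, and Section~\ref{sec.concl} concludes.

\section{Syntax and models}
\label{sec.syntax}

\subsection{Nominal sets}

We recall what we need about nominal sets; see~\cite{Pit13} for details. Fix a countably infinite set $\A$ of \deffont{atoms}. A \deffont{permutation} is a bijection of $\A$ that moves finitely many atoms. We write $\bar a,\bar b,\bar c$ for tuples of distinct atoms, and $\A^{(k)}$ for the set of such tuples of length $k$.

\begin{defn}
A \deffont{nominal set} is a set with a permutation action in which each element $x$ is supported by a finite set of atoms: permutations that fix this set pointwise fix $x$. There is a least such set, $\supp(x)$. We write $a\#x$ for $a\notin\supp(x)$. A map, subset or relation is \deffont{equivariant} when it respects the action.

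A nominal set is \deffont{strong}~\cite{Tze09} when $\pi\act x=x$ implies that $\pi$ fixes $\supp(x)$ pointwise.
\end{defn}

Equivariant maps do not enlarge supports, and equivariant injections preserve them. We write $[\A]^kM$ for the nominal set of $k$-fold abstractions $[\bar a]x$ with $x\in M$. The support of $[\bar a]x$ is $\supp(x)\setminus\bar a$. If $\bar c\#w$ then $w=[\bar c]x$ for exactly one $x$. Strong nominal sets are closed under sums, finite products, abstraction, equivariant subsets and unions of chains.

Every orbit is isomorphic to $\A^{(k)}/G$ for some group $G\le S_k$ permuting the positions, and it is strong exactly when $G$ is trivial. So an orbit-finite nominal set can be given to an algorithm as a list of pairs $(k,G)$. Also, every nominal set $W$ has a \deffont{strong cover}: an equivariant surjection from a strong nominal set onto $W$ that preserves supports and has finite fibres.

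\subsection{Terms and theories}

\begin{defn}
A \deffont{(binding) signature} $\Sigma$ is a finite set of term-formers $\tf f:(k_1,\dots,k_n)$. \deffont{Nominal terms} are defined by
\[
t::=a\mid \pi\act X\mid \tf f([\bar a_1]t_1,\dots,[\bar a_n]t_n),
\]
where $X$ is an \deffont{unknown} and $\bar a_i$ has length $k_i$.

An \deffont{axiom} has the form $\nabla\vdash l=r$, where $\nabla$ is a finite set of constraints $a\#X$ on unknowns of $l$ and $r$. A \deffont{theory} is a signature with a set of axioms. It is a \deffont{rewrite system} when each $l$ begins with a term-former and contains all the unknowns of $r$; we then write $l\to r$. The \deffont{disjoint union} $\T_1\oplus\T_2$ is the union taken after renaming the signatures apart.
\end{defn}

\begin{defn}
An \deffont{algebra} is a nominal set $M$ with an equivariant map $\A\to M$ and an equivariant map $[\A]^{k_1}M\times\dots\times[\A]^{k_n}M\to M$ for each term-former. A \deffont{valuation} $\theta$ maps unknowns to $M$, and gives each nominal term $t$ a value $t\theta\in M$. It \deffont{satisfies} $\nabla$ when $a\#\theta(X)$ for all $a\#X$ in $\nabla$. A \deffont{model} of $\T$ is an algebra in which $l\theta=r\theta$ for each axiom $\nabla\vdash l=r$ and each $\theta$ satisfying $\nabla$.
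\end{defn}

By equivariance, a model also validates every axiom obtained by renaming atoms bijectively. The next definition is that of~\cite{FG10}.

\begin{defn}
A \deffont{freshened variant} $\nabla'\vdash l'=r'$ of an axiom $\nabla\vdash l=r$ is obtained by renaming its atoms and unknowns injectively to new ones. The axiom is \deffont{closed} when there is a substitution $\sigma$ such that $\nabla'\sigma$, $l\approx_\alpha l'\sigma$ and $r\approx_\alpha r'\sigma$ are derivable from $\nabla$ and the assumption that the new atoms are fresh for the old unknowns. The choice of variant is immaterial. A theory is closed when its axioms are.
\end{defn}

We use closedness only through the following lemma.

\begin{lemm}[Fresh instances]
\label{lemm.fresh}
Suppose $\nabla\vdash l=r$ is closed, $\theta$ is a valuation in some algebra satisfying $\nabla$, and $S$ is a finite set of atoms. Then there are a freshened variant with no atom in $S$, and a valuation $\theta'$ satisfying $\nabla'$, such that $l\theta=l'\theta'$ and $r\theta=r'\theta'$.
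\end{lemm}
\begin{proof}
Choose the new atoms outside $S$ and fresh for $\theta(X)$ for each unknown $X$ of the axiom. Put $\theta'(X')=\sigma(X')\theta$. The rules for freshness and $\alpha$-equivalence are sound in every algebra, and the result follows.
\end{proof}

\subsection{Rewriting over a set of generators}

\begin{defn}
Let $V$ be a nominal set of \deffont{generators}. Write $\Tm_\Sigma(V)$, or $\Tm(V)$, for the algebra of terms built from atoms, elements of $V$ and term-formers, up to $\alpha$-equivalence.

Given $\T$, let $\to$ be the least equivariant relation on $\Tm(V)$ such that:
\begin{itemize}
\item $l\theta\to r\theta$ for each axiom $\nabla\vdash l=r$ and each $\theta$ satisfying $\nabla$;
\item $s\to t$ implies $\tf f(\dots,[\bar a]s,\dots)\to\tf f(\dots,[\bar a]t,\dots)$.
\end{itemize}
Write $\sim$ for the equivalence relation it generates, and $\F_\T(V)$ for $\Tm(V)/{\sim}$.
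\end{defn}

If $V$ is strong then so is $\Tm(V)$. As usual, $\F_\T(V)$ is the free model of $\T$ on $V$. The one point to check is that valuations satisfying $\nabla$ lift to terms. They do, because an atom that is fresh for a class can be removed from a representative by swapping it with an unused atom. For the same reason, quotients of models are models.

\begin{defn}
Let $\K$ be a class of nominal sets. A theory is \deffont{decidable over} $\K$ when an algorithm decides $s\sim t$, given an orbit-finite $V\in\K$ and $s,t\in\Tm(V)$. A rewrite system is \deffont{confluent over} $\K$ when $\to$ is confluent on $\Tm(V)$ for each $V\in\K$.

Without qualification, \deffont{decidable}, \deffont{confluent} and \deffont{convergent} (confluent and terminating) refer to the class of strong nominal sets. We say \deffont{symmetrically decidable} and \deffont{symmetrically confluent} for the class of all nominal sets.

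A theory $\T$ is \deffont{consistent} when distinct atoms are distinct in $\F_\T(\varnothing)$. It is \deffont{rigid} when $\F_\T(V)$ is strong for every strong $V$.
\end{defn}

\begin{rmrk}[Unknowns are strong generators]
\label{rmrk.unknowns}
The unqualified notions are the usual ones for terms in a freshness context, with an unlimited supply of fresh atoms. Given a judgement $\Delta\vdash s=t$, let $\bar a_X$ list its atoms that are not declared fresh for $X$. Instantiate $X$ by the generator $x(\bar a_X)$ in a separate copy of $\A^{(k)}$. The judgement holds in all models exactly when the resulting terms are convertible.

One direction is instantiation. For the other, take $\theta$ satisfying $\Delta$, and let $D$ consist of the atoms in the supports of the $\theta(X)$ that are not in the judgement. Rename a given conversion so that it avoids $D$. Interpret $x(\bar b)$ as $\rho\act\theta(X)$, where $\rho$ sends $\bar a_X$ to $\bar b$ and fixes $D$ pointwise. This interpretation commutes with permutations that fix $D$ pointwise, so each step becomes a true equation.

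Every pair of terms over strong generators arises in this way. Choose for each orbit a tuple $\bar a_X$ of new atoms, write its generators as $\rho\act X$, and declare the other atoms fresh for $X$.
\end{rmrk}

\begin{lemm}
\label{lemm.basic}
Suppose $\R$ is a closed rewrite system.
\begin{enumerate}
\item If $s\to t$ then $\supp(t)\subseteq\supp(s)$.
\item If $\R$ is confluent then it is consistent. If it is finite and convergent then it is also rigid and decidable.
\end{enumerate}
\end{lemm}
\begin{proof}
For part 1 it suffices to consider $l\theta\to r\theta$. Take $a\in\supp(r\theta)$, and apply Lemma~\ref{lemm.fresh} with $S=\{a\}$. Then $a\in\supp(\theta'(X'))$ for some $X'$ in $r'$. This unknown occurs in $l'$, which neither binds nor moves $a$. So $a\in\supp(l\theta)$.

For part 2, atoms are normal forms. If $\R$ is convergent and $V$ is strong, then $\F_\R(V)$ is isomorphic to the set of normal forms, an equivariant subset of the strong set $\Tm(V)$. For finite $\R$, normal forms are computed by matching freshened variants, as in~\cite{FG10}.
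\end{proof}

\begin{xmpl}
\label{xmpl.fo}
A first-order theory has no binders and no atoms, so it is closed. Here $\Tm(V)$ is the ordinary term algebra on the set $\A+V$. So decidable first-order theories are symmetrically decidable, and confluent first-order systems are symmetrically confluent.

Write $\Com$ for the system $X+Y\to Y+X$, and $\AC$ for its extension by associativity in both directions. Both are decidable. Both are confluent, since each step can be reversed. Neither is rigid, since $(a\ b)$ fixes the class of $a+b$.
\end{xmpl}

\section{Free models of a disjoint union}
\label{sec.free}

\subsection{Enlarging models of closed theories}

For nominal sets $M$ and $P$, write $M^P$ for the nominal set of finitely supported functions, with $(\pi\act\phi)(p)=\pi\act\phi(\pi^{-1}\act p)$. Given $w\in[\A]^k(M^P)$ and $p\in P$, write $w=[\bar c]\phi$ with $\bar c\#p$, and put $w(p)=[\bar c]\phi(p)$. This is independent of $\bar c$, and equivariant in $w$ and $p$. If $M$ is an algebra then so is $M^P$: atoms denote constant functions, and
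\[
\tf f(w_1,\dots,w_n)(p)=\tf f(w_1(p),\dots,w_n(p)).
\]

\begin{lemm}
\label{lemm.power}
If $M$ is a model of a closed theory then so is $M^P$.
\end{lemm}
\begin{proof}
Take an axiom $\nabla\vdash l=r$, a valuation $\theta$ in $M^P$ satisfying $\nabla$, and $p\in P$. Apply Lemma~\ref{lemm.fresh} with $S=\supp(p)$, and put $\theta_p(X')=\theta'(X')(p)$.

The atoms of the variant are fresh for $p$. So evaluation at $p$ commutes with permuting and abstracting them, and preserves their freshness. Hence $\theta_p$ satisfies $\nabla'$, and
\[
(l\theta)(p)=(l'\theta')(p)=l'\theta_p=r'\theta_p=(r'\theta')(p)=(r\theta)(p).\qedhere
\]
\end{proof}

\begin{prop}[Extension]
\label{prop.ext}
Suppose $M$ is a model of a closed theory with at least two elements, and $N$ is any nominal set. Then $M$ is a subalgebra of a model whose carrier contains the disjoint sum $M+N$.
\end{prop}
\begin{proof}
We may assume $N\neq\varnothing$. Take $P=N\times M\times M$, and embed $M$ in $M^P$ as the constant functions. For $n\in N$, let $\phi_n(n',x,y)$ be $x$ if $n'=n$, and $y$ otherwise. The map $n\mapsto\phi_n$ is equivariant. Since $M$ has two elements, this map is injective and no $\phi_n$ is constant.
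\end{proof}

\begin{rmrk}[Equivalence with the literature]
\label{rmrk.lit}
The syntax of~\cite{GM09,FG10} allows abstraction anywhere. A model in~\cite{GM09} has an equivariant map $[\A]M\to M$ and operations $M^n\to M$, and derivability is sound and complete for these models. Each of them gives a model in our sense, by composition.

Conversely, take one of our models of a closed theory, with at least two elements. Iterating Proposition~\ref{prop.ext} extends it to a model $M$ with an equivariant injection $[\A]M\to M$. Define operations $M^n\to M$ by decoding the arguments as abstractions, returning the first argument if this fails. Our terms keep their values. So for closed theories, and judgements in our syntax, the equality of Remark~\ref{rmrk.unknowns} is derivability in~\cite{GM09}. This remains so if equations without unknowns are added, because they pass to extensions.
\end{rmrk}

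\begin{corr}
\label{corr.sep}
Suppose $\T$ is consistent and closed.
\begin{enumerate}
\item The map $\A+W\to\F_\T(W)$ is injective. Write $\F^\circ_\T(W)$ for the complement of its image.
\item If $W$ is an equivariant subset of $W'$, then $\F_\T(W)\to\F_\T(W')$ is injective and maps $\F^\circ_\T(W)$ into $\F^\circ_\T(W')$.
\end{enumerate}
\end{corr}
\begin{proof}
Extending $\F_\T(\varnothing)$ by $W$ gives a model in which the elements of $\A+W$ are distinct. This proves part 1.

For part 2, extend $\F_\T(W)$ by $W'\setminus W$ to a model $M'$. Freeness gives a homomorphism $h:\F_\T(W')\to M'$ whose composite with $\F_\T(W)\to\F_\T(W')$ is the inclusion. This proves injectivity. Moreover, $h(\A+W')$ is disjoint from $\F^\circ_\T(W)$.
\end{proof}

We treat these injections as inclusions.

\subsection{The layered model}

Fix consistent closed theories $\T_1$ and $\T_2$ over disjoint signatures $\Sigma_1$ and $\Sigma_2$, and a nominal set $V$. Write $\F_i$ for $\F_{\T_i}$, and let $\{i,j\}=\{1,2\}$. Define
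\[
M_i^0=\varnothing,\qquad M_i^{n+1}=\F_i^\circ(V+M_j^n),\qquad M_i=\bigcup_nM_i^n,\qquad M=\A+V+M_1+M_2 .
\]
The chains increase, by Corollary~\ref{corr.sep}. A term contains finitely many generators, so $\F_i^\circ(V+M_j)=M_i$. That is,
\begin{equation}
\label{eq.layers}
\F_1(V+M_2)\ =\ M\ =\ \F_2(V+M_1).
\end{equation}
The two structures agree on atoms, so $M$ is a model of $\T_1\oplus\T_2$.

\begin{thrm}
\label{thrm.layers}
$M$ is the free model of $\T_1\oplus\T_2$ on $V$. In particular, $\T_1\oplus\T_2$ is consistent, and is conservative over each $\T_i$ for every set of generators.
\end{thrm}
\begin{proof}
Take a model $N$ of the union and an equivariant map $V\to N$. If we have extended it to $V+M_j^n$, then it extends uniquely to a $\Sigma_i$-homomorphism on $\F_i(V+M_j^n)$, and this defines it on $M_i^{n+1}$. By uniqueness and induction on $n$, successive definitions agree. Their union is a homomorphism for both signatures, and is the only possible one. For conservativity, note that $\F_i(V)\subseteq\F_i(V+M_j)=M$.
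\end{proof}

Write $\val(t)\in M$ for the value of $t\in\Tm_{\Sigma_1+\Sigma_2}(V)$. By the theorem, $s\sim t$ if and only if $\val(s)=\val(t)$.

\begin{xmpl}
Closedness cannot be dropped. Take the axioms
\[
\tf g(a,b,X,(a\ b)\act X)=X,\qquad \tf g(a,b,X,X)=\tf h([a][b]X).
\]
They have a model on $\A+\{*\}$. Let $\tf g(u,v,x,y)$ be $*$ if $x=y\in\{u,v\}$, and $x$ otherwise. Let $\tf h([a][b]x)$ be $*$ if $x\in\{a,b\}$, and $x$ otherwise. So they are consistent. Their union with $\Com$ proves $a+b=\tf h([a][b](a+b))$, and hence $a+b=c+d$, which $\Com$ does not prove.
\end{xmpl}

\section{Modularity of decidability and confluence}
\label{sec.mod}

Equation~\eqref{eq.layers} says that each theory sees the elements of the other as generators. These generators need not be strong, even if $V$ is.

\subsection{Two transfer results}

In this subsection $\T_1$ and $\T_2$ are consistent and closed, and one of the following holds:
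\begin{itemize}
\item $\K$ is the class of all nominal sets; or
\item $\K$ is the class of strong nominal sets, and $\T_1$ and $\T_2$ are rigid.
\end{itemize}
In both cases, if $V\in\K$ then by induction all the $M_i^n$ lie in $\K$, and so does $M$. In particular, the union is rigid in the second case.

\begin{prop}
\label{prop.dec}
If $\T_1$ and $\T_2$ are decidable over $\K$, then so is $\T_1\oplus\T_2$.
\end{prop}
\begin{proof}
Call a nominal set \emph{effective} when its elements have finite codes on which we can decide equality, apply permutations, and compute some finite support. We can then compute least supports, since $a\#x$ exactly when $(a\ b)\act x=x$ for an unused $b$. By trying all bijections between supports, we can also compute the group of an orbit, and find a permutation from one given element to another if there is one.

Suppose $W\in\K$ is effective, and code elements of $\F_i(W)$ by terms. Given two terms, we compute a description of the union $W_0$ of the orbits of their generators. By Corollary~\ref{corr.sep}, they are equal in $\F_i(W)$ exactly when they are equal in $\F_i(W_0)$, which is decidable. So $\F_i(W)$ is effective.

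We can also decide whether the class of a term $t$ lies in $\A+W$, and if so find that element. By Corollary~\ref{corr.sep} it would lie in $\A+W_0$, and its support would be contained in $\supp(t)$. This leaves finitely many candidates.

These procedures are uniform in $W$. So for orbit-finite $V\in\K$ the sets $M_i^n$ are effective uniformly in $V$ and $n$, and $M$ is effective. To apply $\tf f\in\Sigma_i$ in $M$, we write its arguments as $\Sigma_i$-terms over some $V+M_j^n$, form the compound term, and test whether its class lies in $\A+V+M_j^n$. Thus $\val$ is computable, and Theorem~\ref{thrm.layers} gives the result.
\end{proof}

\begin{prop}
\label{prop.conf}
If $\T_1$ and $\T_2$ are rewrite systems that are confluent over $\K$, then so is $\T_1\oplus\T_2$.
\end{prop}
\begin{proof}
Fix $V\in\K$. Define sets of terms over $\Sigma_1+\Sigma_2$ by
\[
U_i^0=\varnothing,\qquad L_i^n=\Tm_{\Sigma_i}(V+U_j^n),\qquad U_i^{n+1}=\{t\in L_i^n\mid\val(t)\in M_i\}.
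\]
These sets are equivariant and increase with $n$. Every member of $U_j^n$ begins with a term-former of $\Sigma_j$, so $L_i^n$ is indeed a subset of $\Tm_{\Sigma_1+\Sigma_2}(V)$. Call the leaves from $U_j^n$ \emph{aliens}. Let $q:L_i^n\to\Tm_{\Sigma_i}(V+M_j)$ replace each alien by its value. By~\eqref{eq.layers}, the class of $q(t)$ is $\val(t)$.

We prove the following by induction on $n$, for both values of $i$.
\begin{quote}
$(H_n)$\quad Two terms of $U_i^n$ with the same value have a common reduct in $U_i^n$.
\end{quote}
$(H_0)$ is vacuous. Assume $(H_n)$. For $s,t\in L_i^n$, write $s\Rightarrow t$ when $t$ results from replacing aliens by reducts that lie in $U_j^n$. This relation is reflexive, transitive and equivariant. It preserves $q$, and by Lemma~\ref{lemm.basic} it does not enlarge supports. We make three claims. The first two also hold for abstractions of terms, on opening them with fresh atoms.

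\smallskip
(a) \emph{If $q(s)=q(t)$, then $s$ and $t$ have a common $\Rightarrow$-reduct.} We use induction on $s$. Atoms and generators are immediate, and aliens are covered by $(H_n)$. Otherwise $s$ and $t$ begin with the same term-former. We write them with the same fresh binders and apply the inductive hypothesis to the bodies. By iteration, the claim extends to any finite number of terms.

\smallskip
(b) \emph{If $a\#q(s)$, then $s\Rightarrow s'$ for some $s'$ with $a\#s'$.} Take a new atom $b$. Then $q((a\ b)\act s)=q(s)$. By (a), $s$ and $(a\ b)\act s$ have a common reduct $s'$. Since $a\#(a\ b)\act s$, also $a\#s'$.

\smallskip
(c) \emph{If $q(s)\to u$ in $\T_i$, then $s\to^*t$ for some $t\in L_i^n$ with $q(t)=u$.} By equivariance, and by choosing the binders above the redex fresh for $s$, we may assume that $q(s)=l\theta$ and $u=r\theta$, where $\nabla\vdash l\to r$ is a rule and $\theta$ satisfies $\nabla$.

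Traverse $l$ and $s$ together from the root. At an abstraction $[\bar a]l_0$ in $l$, the corresponding argument $w$ of $s$ has $q(w)=[\bar a](l_0\theta)$. So $\bar a\#q(w)$. By (b), $w\Rightarrow[\bar a]s_0$ for some $s_0$, and then $q(s_0)=l_0\theta$. Continuing in this way, we reduce $s$ to a copy of $l$ in which each occurrence $\pi\act X$ is replaced by some $\pi\act s'$ with $q(s')=\theta(X)$.

By (a), the terms $s'$ belonging to one unknown $X$ have a common reduct $\theta'(X)$. By (b), we may assume that $\theta'$ satisfies $\nabla$. So $s\Rightarrow l\theta'\to r\theta'$, and $q(r\theta')=r\theta$.

\smallskip
Now suppose $s,t\in U_i^{n+1}$ have the same value. Then $q(s)\sim q(t)$ in $\T_i$. Since $V+M_j\in\K$, these two terms have a common reduct. We lift the two reductions by (c), and join the results by (a). The common reduct lies in $L_i^n$ and has the same value as $s$, so it lies in $U_i^{n+1}$. This proves $(H_{n+1})$.

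Call a term \emph{good} when it lies in $\A$, in $V$, or in some $U_i^n$. We show by structural induction that every term reduces to a good one. Suppose $t$ begins with $\tf f\in\Sigma_i$. After reducing its arguments to good terms, we have $t\in L_i^n$ for some $n$. If $\val(t)\in M_i$ then $t$ is good. Otherwise $\val(t)$ is some $x\in\A+V+M_j$, which is a normal form in $\Tm_{\Sigma_i}(V+M_j)$. By confluence $q(t)\to^*x$. By (c), $t$ reduces to an atom, a generator or an alien.

Finally, convertible terms reduce to good terms with the same value. These are either equal, or joinable by some $(H_n)$.
\end{proof}

\subsection{One associative-commutative symbol is a complete test}

\begin{prop}
\label{prop.AC}
Suppose $\T$ is consistent and closed. Then $\T$ is symmetrically decidable if and only if $\T\oplus\AC$ is decidable. If $\T$ is a rewrite system, then it is symmetrically confluent if and only if $\T\oplus\AC$ is confluent.
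\end{prop}
\begin{proof}
The forward implications follow from Propositions~\ref{prop.dec} and~\ref{prop.conf} and Example~\ref{xmpl.fo}.

Conversely, take a nominal set $W$ and a strong cover $V\to W$. Send $w\in W$ to the $\AC$-sum of its preimages, each taken twice. This is an equivariant injection $W\to\F^\circ_\AC(V)$, which we treat as an inclusion. By Corollary~\ref{corr.sep} and~\eqref{eq.layers},
\[
\F_\T(W)\subseteq\F_{\T\oplus\AC}(V).
\]
Let $U$ be the set of $+$-terms whose $\AC$-class lies in $W$. Let $p:\Tm_\Sigma(U)\to\Tm_\Sigma(W)$ be the induced surjection, where $\Sigma$ is the signature of $\T$. The inclusion says that $p(s)\sim p(t)$ in $\T$ exactly when $s\sim t$ in $\T\oplus\AC$. For orbit-finite $W$ we can compute preimages under $p$, so decidability follows.

For confluence, consider a step of $\T\oplus\AC$ from a term of $\Tm_\Sigma(U)$. An $\AC$-step takes place inside a member of $U$, and does not change the image under $p$. A $\T$-step takes place above the members of $U$. Its valuation has values in $\Tm_\Sigma(U)$, because the rule does not mention $+$. So $p$ maps it to a $\T$-step. In both cases we stay in $\Tm_\Sigma(U)$. Hence a common reduct of $s$ and $t$ gives one of $p(s)$ and $p(t)$.
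\end{proof}

\begin{thrm}[Modularity]
\label{thrm.main}
Suppose $\T_1$ and $\T_2$ are consistent and closed.
\begin{enumerate}
\item $\T_1\oplus\T_2\oplus\AC$ is decidable if and only if $\T_1\oplus\AC$ and $\T_2\oplus\AC$ are decidable. In that case $\T_1\oplus\T_2$ is decidable.
\item Among classes of consistent decidable closed theories that contain $\AC$ and are closed under disjoint union, there is a largest. It consists of those that are symmetrically decidable.
\item Both statements hold for closed rewrite systems with `confluent' in place of `decidable'.
\end{enumerate}
\end{thrm}
\begin{proof}
If both $\T_i$ have the symmetric form of either property, then so does their union, by Propositions~\ref{prop.dec} and~\ref{prop.conf}. The converse holds for decidability by conservativity (Theorem~\ref{thrm.layers}). It holds for confluence because a $\Sigma_i$-term reduces only by $\T_i$, and only to $\Sigma_i$-terms. Proposition~\ref{prop.AC} now gives part 1. Any class as in part 2 contains $\T\oplus\AC$ whenever it contains $\T$, so the same proposition gives part 2. Both arguments apply equally to confluence.
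\end{proof}

\begin{corr}
Call a rewrite system \emph{left-linear} when no unknown occurs twice in a left-hand side; freshness conditions are allowed. A disjoint union of finitely many confluent closed systems, each of which is left-linear or first-order, is confluent.
\end{corr}
\begin{proof}
By Theorem~\ref{thrm.main} and Example~\ref{xmpl.fo}, it suffices to show that a confluent left-linear system is symmetrically confluent. A strong cover $V\to W$ induces a surjection $p:\Tm(V)\to\Tm(W)$ that preserves supports and rewrite steps. Suppose $p(s)=l\theta$ with $l$ linear. By induction on $l$ we have $s=l\theta'$ with $p\circ\theta'=\theta$; preservation of supports lets us open each abstraction of $s$ with the binders of $l$. It also shows that $\theta'$ satisfies the same freshness constraints as $\theta$. So steps lift along $p$. We lift a pair of diverging reductions, join them in $\Tm(V)$, and apply $p$.
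\end{proof}

\section{Failure of modularity}
\label{sec.fail}

We now show that every symmetry can be exploited by some finite convergent system.

\subsection{A convergent system that detects a symmetry}

Fix a finite monoid presentation with undecidable word problem~\cite{Pos47}. Write $\Lambda$ for its alphabet and $Q$ for the monoid. Take constants $\epsilon$ and $\bot$, and a unary term-former for each letter. For a word $u$, write $u(Z)$ for the corresponding nested term. A \deffont{move} $e$ consists of two pairs of terms $p_e$ and $p'_e$, of one of the forms
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
p_e=(c(Y),Z) & p'_e=(Y,c(Z)) & \text{for a letter }c,\\
p_e=(Y,u(Z)) & p'_e=(Y,v(Z)) & \text{for a defining relation }u=v.
\end{array}
\]
We think of a pair as a word with a cursor, whose left part is written backwards.

Fix $\gamma\in S_k$ with $\gamma(1)\ne1$, and write $\bar a^\gamma$ for $a_{\gamma(1)}\dots a_{\gamma(k)}$.

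\begin{defn}
The system $\R_\gamma$ has the further term-formers $\tf s:(k,0,0)$ and, for each move $e$, $\tf f_e:(k,k,0,0)$. Its rules are
\[
\begin{array}{r@{\ }c@{\ }l}
\tf f_e([\bar a]X,\ [\bar a]X,\ Y,Z)&\to&\tf s([\bar a]X,\ p_e)\\
\tf f_e([\bar a]X,\ [\bar a^\gamma]X,\ Y,Z)&\to&\tf s([\bar a]X,\ p'_e)\\
a_1\#X\vdash\ \tf s([\bar a]X,\ Y,Z)&\to&\bot .
\end{array}
\]
\end{defn}

These rules are closed: take $\sigma(X')=(a_1\ a'_1)\cdots(a_k\ a'_k)\act X$, $\sigma(Y')=Y$ and $\sigma(Z')=Z$.

For an abstraction $w=[\bar c]x$ put $w^\gamma=[\bar c^\gamma]x$, and call $w$ \deffont{vacuous} when $c_1\#x$. Neither depends on the choice of $\bar c$. Let $\pi$ send each $c_i$ to $c_{\gamma(i)}$ and fix all other atoms. Then $w=\pi\act w=[\bar c^\gamma](\pi\act x)$, so
\begin{equation}
\label{eq.sym}
w=w^\gamma\quad\text{if and only if}\quad \pi\act x=x .
\end{equation}

\begin{lemm}
\label{lemm.conv}
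$\R_\gamma$ is convergent, and every reduction from a term $t$ has length $O(|t|)$.
\end{lemm}
\begin{proof}
Give each $\tf f_e$ a weight greater than one plus the number of letters in $p_e$ and $p'_e$. Give weight one to all other term-formers, and to atoms and generators. No rule duplicates an unknown, and every step lowers the total weight. This gives the bound.

Let $V$ be strong. We make the normal forms in $\Tm(V)$ into an algebra. Interpret $\tf s$ and $\tf f_e$ by
\[
\hat{\tf s}(w,y,z)=\begin{cases}\bot&\text{if $w$ is vacuous}\\ \tf s(w,y,z)&\text{otherwise,}\end{cases}
\qquad
\hat{\tf f}_e(w,w',y,z)=\begin{cases}\hat{\tf s}(w,p_e(y,z))&\text{if }w'=w\\ \hat{\tf s}(w,p'_e(y,z))&\text{if }w'=w^\gamma\\ \tf f_e(w,w',y,z)&\text{otherwise,}\end{cases}
\]
and everything else by itself. If $w=w^\gamma$ then $w$ is vacuous, by~\eqref{eq.sym} and because $\Tm(V)$ is strong. So the first two clauses for $\hat{\tf f}_e$ agree where they overlap. This algebra is a model of $\R_\gamma$, and by structural induction every term rewrites to its value. So convertible terms have a common reduct.
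\end{proof}

\begin{lemm}
\label{lemm.sim}
Suppose $m\in W$ has support $\bar a$, and is fixed by the permutation $a_i\mapsto a_{\gamma(i)}$. For a word $u$, put $\langle u\rangle_m=\tf s([\bar a]m,\epsilon,u(\epsilon))$. Then $\langle u\rangle_m=\langle v\rangle_m$ in $\F_{\R_\gamma}(W)$ if and only if $u=v$ in $Q$.
\end{lemm}
\begin{proof}
Put $w=[\bar a]m$. By~\eqref{eq.sym} we have $w=w^\gamma$, so
\[
\tf s(w,p_e(y,z))\ \leftarrow\ \tf f_e(w,w,y,z)\ \to\ \tf s(w,p'_e(y,z)).
\]
We can therefore move the cursor to any position, apply a relation in either direction, and move back. So $u=v$ in $Q$ implies $\langle u\rangle_m\sim\langle v\rangle_m$.

For the converse we define a model on $\A+W+\Lambda^*+Q+\{\bot\}$, with the trivial action on the last three summands. Atoms, generators and $\bot$ denote themselves, and $\epsilon$ denotes the empty word. Let $c(y)$ be $cy$ if $y\in\Lambda^*$, and $\bot$ otherwise. If $w$ is not vacuous and $y,z\in\Lambda^*$, let $\tf s(w,y,z)$ be the element of $Q$ represented by the reverse of $y$ followed by $z$. Otherwise let it be $\bot$.

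Then $\tf s(w,p_e(y,z))=\tf s(w,p'_e(y,z))$ for all arguments. Let $\tf f_e(w,w',y,z)$ be this common value. All the rules hold, and $\langle u\rangle_m$ denotes the class of $u$ in $Q$.
\end{proof}

\subsection{Rigidity is necessary and sufficient}

\begin{prop}
\label{prop.nonrigid}
Suppose $\T$ is consistent and closed, and is not rigid. Then $\T\oplus\R_\gamma$ is undecidable for some $\gamma$. If $\T$ is a rewrite system, this union is also not confluent.
\end{prop}
\begin{proof}
There are a strong $V$ and a term $t$ whose class $m\in\F_\T(V)$ is fixed by a permutation $\pi$ that moves an atom of $\supp(m)$. By Corollary~\ref{corr.sep} we may take $V$ orbit-finite. Since $\pi$ fixes $m$, it permutes $\supp(m)$. List this set as $\bar a$, with $\pi(a_1)\ne a_1$, and define $\gamma$ by $\pi(a_i)=a_{\gamma(i)}$.

Since $\A+V$ is strong, $m\in\F^\circ_\T(V)$. By Theorem~\ref{thrm.layers}, $\F_{\T\oplus\R_\gamma}(V)=\F_{\R_\gamma}(W)$ for a nominal set $W$ containing $m$. By Lemma~\ref{lemm.sim},
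\[
\tf s([\bar a]t,\epsilon,u(\epsilon))\sim\tf s([\bar a]t,\epsilon,v(\epsilon))\quad\text{if and only if}\quad u=v\text{ in }Q.
\]
So the union is undecidable.

Now suppose $\T$ is a rewrite system, and take distinct words $u$ and $v$ that are equal in $Q$. Every reduct $t'$ of $t$ is a $\T$-term of class $m$, so $a_1\in\supp(t')$. Hence the two terms above can only ever be rewritten inside $t$, and they have no common reduct.
\end{proof}

Taking $\T=\Com$ and $t=a+b$ gives the first result announced in the Introduction.

\begin{corr}
\label{corr.C}
There is a finite convergent closed system $\R$, with reductions of linear length, such that $\R\oplus\Com$ is undecidable and is not confluent.
\end{corr}

\begin{thrm}[Rigidity]
\label{thrm.rigid}
For a consistent decidable closed theory $\T$, the following are equivalent.
\begin{enumerate}
\item $\T$ is rigid.
\item $\T\oplus\T'$ is decidable for every rigid, consistent and decidable closed theory $\T'$.
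\item $\T\oplus\R$ is decidable for every finite convergent closed system $\R$.
\end{enumerate}
The same holds for closed rewrite systems with `confluent' in place of `decidable'.
\end{thrm}
\begin{proof}
Propositions~\ref{prop.dec} and~\ref{prop.conf} show that 1 implies 2. Lemma~\ref{lemm.basic} shows that 2 implies 3. Proposition~\ref{prop.nonrigid} and Lemma~\ref{lemm.conv} show that 3 implies 1.
\end{proof}

Both theories in part 2 are rigid. It is not enough for one of them to be, even if that one has no axioms.

\begin{thrm}
\label{thrm.free}
There is a finite, confluent and decidable closed system that becomes undecidable and non-confluent when one unary term-former is added to its signature.
\end{thrm}
\begin{proof}
Let $\gamma$ be the transposition in $S_2$. Let $\R$ be $\R_\gamma\oplus\Com$ together with a rule
\[
\tf s([a][b]\tf h([\bar c_1]X_1,\dots,[\bar c_n]X_n),\ Y,Z)\to\bot
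\]
for each term-former $\tf h$ of $\R_\gamma\oplus\Com$, with all atoms distinct. These rules are closed: $\sigma(X'_i)$ applies to $X_i$ the swappings of the atoms bound above it with their fresh copies.

Call an abstraction \emph{dead} when it is vacuous or its body begins with a term-former. Repeat the construction of the algebra in Lemma~\ref{lemm.conv}, with `dead' in place of `vacuous'. Its elements are now terms modulo commutativity that are normal for the other rules. Commutativity changes neither supports nor head symbols, so this makes sense. If $w=w^\gamma$, then the body of $w$ either begins with a term-former or lies in the strong set $\A+V$. In both cases $w$ is dead, so the algebra is well defined and is a model of $\R$. Values are computable, and each term rewrites to every representative of its value. So $\R$ is decidable and confluent.

Lemma~\ref{lemm.sim} also holds for $\R$. In the model used there, interpret $+$ as constantly $\bot$. Every operation then takes values with empty support, so the new rules hold.

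Adding a unary $\tf g$ is a disjoint union with a theory that has no axioms. In~\eqref{eq.layers}, the value of $\tf g(a+b)$ is a generator for $\R$. It has support $\{a,b\}$ and is fixed by $(a\ b)$. The only reducts of $\tf g(a+b)$ are itself and $\tf g(b+a)$, and no rule mentions $\tf g$. So the last two paragraphs of the proof of Proposition~\ref{prop.nonrigid} apply, with $t=\tf g(a+b)$.
\end{proof}

\section{Reasoning from ground hypotheses}
\label{sec.ground}

\begin{defn}
An instance of the \deffont{uniform word problem} for $\T$ consists of an orbit-finite strong $V$, a finite set $E$ of equations between terms of $\Tm(V)$, and one further such equation $s=t$. The question is whether every equivariant interpretation of $V$ in a model of $\T$ that satisfies $E$ also satisfies $s=t$.
\end{defn}

The hypotheses can be renamed and used beneath binders, but they contain no unknowns. They need not be closed. For $V=\varnothing$, we are asking whether $s=t$ holds in the theory $\T\cup E$.

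\subsection{Combining decision procedures}

A symmetry of a generator can be stated as a hypothesis. This explains why the next theorem needs no condition on symmetries.

\begin{thrm}
\label{thrm.NO}
If two closed theories have decidable uniform word problems, then so does their disjoint union.
\end{thrm}
\begin{proof}
We follow Nelson and Oppen~\cite{NO79}. For each subterm $u$ of the input add a generator $x_u(\bar a)$, where $\bar a$ lists the free atoms of $u$. Add an equation defining it from the generators of its immediate subterms, or equating it with $u$ if $u$ is a leaf. Every interpretation extends uniquely to these generators. So we may assume that $E=E_1\cup E_2$, with $E_i$ over $\Sigma_i$, and that $s,t\in V$.

We maintain an equivariant equivalence relation $\approx$ on $\A+V$, initially equality. The set $(\A+V)^2$ has finitely many orbits, so $\approx$ is given by finitely many equations. Whenever a further pair follows from $E_i$ and $\approx$ in $\T_i$, we add it and close under equivariance and equivalence. This process is effective and terminates. Every pair found follows from $E$ in the union, so if $s\approx t$ we answer yes.

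Suppose $s\not\approx t$ at the end. Then $W=(\A+V)/{\approx}$ has at least two elements. Let $N_i$ be the quotient of $\F_i(V)$ by $E_i$ and $\approx$. Since no further pair follows, $W$ embeds in both $N_1$ and $N_2$.

Put $P_1=N_1$. By Proposition~\ref{prop.ext}, extend $N_2$ by $P_1\setminus W$ to a model $P_2$ of $\T_2$ whose carrier contains $P_1$. In general, extend $P_n$ by $P_{n+1}\setminus P_n$ to a model $P_{n+2}$ of the same theory. The union of the carriers is a model of $\T_1$, as the union of the odd stages, and of $\T_2$, as the union of the even stages. Both structures interpret $\A+V$ by the quotient map to $W$. So it is a model of $\T_1\oplus\T_2$ that satisfies $E$ and distinguishes $s$ from $t$.
\end{proof}

\subsection{The complexity of nominal congruence closure}

The \deffont{ground word problem} is the uniform word problem with no axioms, where the signature is part of the input.

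\deffont{Coset intersection} asks whether two cosets of permutation groups on a finite set meet. Each coset is given by a representative and generators of the group. We use three published facts.
\begin{itemize}
\item Membership in such a coset is decidable in polynomial time~\cite{FHL80}.
\item Computing the intersection of two cosets, as a representative and generators, reduces in polynomial time to deciding coset intersection. So does graph isomorphism~\cite{Luk93}.
\item Coset intersection is solvable in quasipolynomial time $\exp((\log n)^{O(1)})$~\cite{Bab16}.
\end{itemize}

Fix an instance, and write it with all binders distinct from each other and from the free atoms. Let $L$ be the list of its subterms, together with one atom. Let $D\subseteq\Tm(V)$ be the union of their orbits. Let $\approx$ be the least equivariant equivalence relation on $D$ that contains $E$ and is closed under the following \emph{congruence rule}:
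\[
u_i\approx v_i\text{ for all }i\quad\text{implies}\quad\tf f([\bar c_1]u_1,\dots)\approx\tf f([\bar c_1]v_1,\dots),\quad\text{provided both terms lie in }D.
\]

\begin{lemm}
\label{lemm.local}
The equation $s=t$ follows from $E$ if and only if $s\approx t$.
\end{lemm}
\begin{proof}
The rules defining $\approx$ are sound. Conversely, define an algebra on $D/{\approx}+\{\bot\}$. If $(w_1,\dots,w_n)$ is the image of the arguments of some term of $D$ that begins with $\tf f$, let $\tf f(w_1,\dots,w_n)$ be the class of that term. Otherwise let it be $\bot$. Two such terms can be written with the same fresh binders, and their bodies are then related by $\approx$. So this is well defined, and it is equivariant.

Interpret atoms and generators in $D$ by their classes, and other generators by $\bot$. By induction every term of $D$ denotes its own class. So $E$ holds, and $s=t$ holds only if $s\approx t$.
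\end{proof}

\begin{thrm}
\label{thrm.ground}
The ground word problem is polynomial-time Turing equivalent to coset intersection. In particular, it is at least as hard as graph isomorphism, and is solvable in quasipolynomial time.
\end{thrm}
\begin{proof}
\emph{The upper bound.} Suppose $L$ mentions $n$ atoms, free or bound. Take a set $B$ of $3n$ atoms containing them, and put $G=\mathrm{Sym}(B)$. Let $D_B=G\act L$ be the set of terms of $D$ supported by $B$. Any three terms of $D$ can be moved into $D_B$ by one permutation. Two tuples from $D_B$ in the same orbit are related by an element of $G$. So restriction is a bijection from the equivariant equivalence relations on $D$ to the $G$-invariant ones on $D_B$.

We represent a current approximation $\approx'$ to $\approx$ by a graph on $L$. An edge from $u$ to $v$ with label $g\in G$ asserts that $g\act u\approx'v$. Initially there are:
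\begin{itemize}
\item a loop at $u$ for each transposition of $B\setminus\supp(u)$;
\item an edge with $g\act u=v$ for each pair $u,v$ in the same orbit, found by traversing the two terms together;
\item an edge labelled by the identity for each equation in $E$.
\end{itemize}
Since $D$ is strong, the first two kinds generate all identities $g\act u=v$. Hence, for the relation $\approx'$ generated by the graph, the set
\[
\Tr(u,v)=\{g\in G\mid g\act u\approx'v\}
\]
consists of the products of labels along paths from $u$ to $v$, where a label is inverted if its edge is followed backwards. This set is empty or a coset of the group $\Tr(v,v)$. A spanning forest gives a representative, and one generator for each further edge in the component.

For $u=\tf f([\bar a_1]u_1,\dots)$ and $v=\tf f([\bar b_1]v_1,\dots)$ in $L$, let $\bar a$ and $\bar b$ be the concatenations of the displayed binders. Put
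\[
\Cg(u,v)=\{g\in G\mid g\act\bar a=\bar b\}\cap\bigcap_i\Tr(u_i,v_i).
\]
This is an intersection of cosets, so we can compute it with the oracle. If $g\in\Cg(u,v)$, then the congruence rule relates $g\act u$ to $v$.

Conversely, every instance of the congruence rule for $\approx'$ is a renaming of one of these. Suppose it relates $u'$ and $v'$, in the orbits of $u$ and $v$. Write both with the same tuple $\bar c$ of distinct fresh binders. By a permutation we may assume that $(v',\bar c)=(v,\bar b)$ and $\supp(u')\subseteq B$. Then $(u',\bar b)=g\act(u,\bar a)$ for some $g\in G$. The bodies of $u'$ are the terms $g\act u_i$, so $g\in\Cg(u,v)$. Thus $\approx'$ is closed under the congruence rule exactly when $\Cg(u,v)\subseteq\Tr(u,v)$ for all such $u$ and $v$.

Write a non-empty $\Cg(u,v)$ as $Hg_0$. It is contained in $\Tr(u,v)$ exactly when $g_0$ and all $hg_0$ lie there, as $h$ ranges over the generators of $H$. If one of these elements fails the test, we add it as an edge from $u$ to $v$ and repeat. Each new edge either joins two components, or strictly enlarges the group $\Tr(v,v)$ and so at least doubles its order. So there are at most $|L|(1+\log_2|G|)$ additions, which is polynomial. At the end $\approx'$ is $\approx$. By Lemma~\ref{lemm.local}, we answer yes exactly when the identity lies in $\Tr(s,t)$.

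\emph{The lower bound.} By translating, it suffices to decide whether $G_1\cap\tau G_2\ne\varnothing$, where $G_1$, $G_2$ and $\tau$ act on the atoms $\bar a=a_1\dots a_n$. Take the hypotheses
\[
\tf g_i(\bar a)=\pi\act\tf g_i(\bar a)\quad(i=1,2;\ \pi\text{ a generator of }G_i),\qquad \tf f(\tf g_1(\bar a),\tf g_2(\bar a))=\tf c,
\]
and ask whether $\tf f(\tf g_1(\bar a),\tau\act\tf g_2(\bar a))=\tf c$. If $\rho\in G_1\cap\tau G_2$, this follows by applying $\rho$ to the last hypothesis.

Conversely, let $O_i$ be the orbit of an element $x_i$ with support $\bar a$ that is fixed by exactly those permutations of $\bar a$ that lie in $G_i$. On $\A+O_1+O_2+\{\tf c,\bot\}$, let $\tf g_i$ send $\pi\act\bar a$ to $\pi\act x_i$, and let $\tf f$ send the orbit of $(x_1,x_2)$ to $\tf c$. All other values are $\bot$. This algebra satisfies the hypotheses. If it satisfies the query, then some $\rho$ has $\rho\act x_1=x_1$ and $\rho\act x_2=\tau\act x_2$. Its restriction to $\bar a$ lies in $G_1\cap\tau G_2$.
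\end{proof}

\section{Conclusions}
\label{sec.concl}

In a disjoint union of consistent closed theories over binding signatures, each theory sees the elements of the other as generators that may have symmetries. Freshness contexts describe only generators without symmetries. So convergence of a closed system, which suffices to decide it in isolation, says too little about its behaviour inside a larger specification. There are two ways to regain modularity: use only rigid components, or verify each component in the presence of one associative-commutative symbol. With ground hypotheses symmetries are already expressible, and they reappear as the cost of congruence closure.

Some questions remain. The procedures of Proposition~\ref{prop.dec} and Theorem~\ref{thrm.NO} enumerate permutations, and we claim no polynomial bound for them. It would be useful to know which theories can return cosets efficiently, as in Theorem~\ref{thrm.ground}. We have also not treated termination, or theories that share term-formers. The latter would cover rules in which abstraction occurs on its own, since it then acts as a shared symbol.

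\end{document}
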